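\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Gc}{\mathcal{G}}

\begin{document}
\title{Timely Updates to Many Monitors: An Iterated-Logarithm Law for Erasure Channels with Feedback and Long Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source broadcasts $k$-symbol status updates to $m$ monitors over independent erasure channels with a fixed erasure probability $\delta$. Define the penalty of a scheme as the excess of its average age over $3k/[2(1-\delta)]$, measured in standard deviations of the time needed to receive $k$ symbols. Fixed redundancy (FR) coding has penalty about $\frac12\sqrt{\ln k}$, and it overtakes infinite incremental redundancy near $m=\sqrt k$. We show that with per-symbol feedback, and with symbols whose length may grow with $k$ and $m$, mixing consecutive updates gives penalty at most $\frac12\sqrt{\ln\ln m}+O(1)$, uniformly in $k$. We also prove a converse for all causal codes when $\ln m\ge k^\beta$ with $\beta>1/2$. Together these results show that the optimal penalty, maximized over $k$, is asymptotic to $\frac12\sqrt{\ln\ln m}$, and that the FR penalty is asymptotically optimal if and only if $\ln m\ge k^{1-o(1)}$. For smaller $m$ our bounds do not determine the optimal penalty.
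\end{abstract}

\section{Introduction}
The age of information (AoI) measures how stale a monitor's knowledge of a source is \cite{KYG}. Yates, Najm, Soljanin and Zhong \cite{YNSZ} asked how much redundancy an update should carry over an erasure channel, and compared two strategies. Infinite incremental redundancy (IIR) sends coded symbols of an update until every monitor has decoded it. Fixed redundancy (FR) sends $n$ coded symbols per update and ignores feedback. They found that FR wins once there are enough monitors, because IIR waits for the slowest one. In this work we ask how much of the cost of many monitors is unavoidable, and how many monitors it takes before no use of feedback improves on FR.

Our model is that of \cite{YNSZ}, with arbitrary codes allowed. At each time $s=0,1,\ldots$ the source has a new update $W_s$ made of $k$ symbols from an alphabet of size $q\ge2$. The updates are independent and uniform. In slot $t$, the interval $(t-1,t]$, the source sends one symbol $X_t$. Each of $m$ monitors receives it with probability $p=1-\delta\in(0,1)$, independently across slots and monitors. The symbol $X_t$ may be any function of $W_0,\ldots,W_{t-1}$, of all earlier erasures at all monitors, and of a shared random seed. The updates, erasures and seed are mutually independent.

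A monitor \emph{holds} $W_s$ if the seed and its own observations determine $W_s$ with certainty. Let $u_j(t)$ be the latest timestamp held by monitor $j$ at time $t$, or $0$ if there is none. The age at that monitor is $\Delta_j(t)=t-u_j(t)$, and the AoI of a scheme is
\begin{equation}
\Delta=\limsup_{T\to\infty}\frac1{mT}\sum_{j=1}^m\E\int_0^T\Delta_j(t)\,dt.
\end{equation}
The time needed to receive $k$ symbols has mean and standard deviation
\begin{equation}
\mu=k/p,\qquad \sigma=\sqrt{k\delta}/p.
\end{equation}
For fixed $m$ and large $k$, both IIR and optimized FR have AoI close to $3\mu/2$. We call $(\Delta-3\mu/2)/\sigma$ the \emph{penalty} of a scheme, and write $\Pi(k,m)$ for its infimum over all schemes and all $q$. The penalty of optimized FR, which does not depend on $m$, is $\Pi_{\rm FR}(k)$. Throughout, $\delta$ is fixed and constants may depend on it.

\begin{theorem}\label{th:up}
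There is a constant $K$ such that, for all $k\ge1$ and $m\ge3$,
\[
\Pi(k,m)\le\tfrac12\sqrt{\ln\min(k,\ln m)}+K.
\]
\end{theorem}

\begin{theorem}\label{th:low}
Fix $\beta\in(1/2,1]$. As $k\to\infty$, uniformly over $m$ with $\ln m\ge k^\beta$,
\[
\Pi(k,m)\ge\bigl(\tfrac12-o(1)\bigr)\sqrt{(2\beta-1)\ln k}.
\]
\end{theorem}

The two bounds meet at $\beta=1$, and this answers both questions.

\begin{corollary}\label{cor}
(a) As $m\to\infty$,
\[
\sup_{k\ge1}\Pi(k,m)=\bigl(\tfrac12+o(1)\bigr)\sqrt{\ln\ln m}.
\]
(b) For a sequence $m_k\ge3$, we have $\Pi(k,m_k)/\Pi_{\rm FR}(k)\to1$ if and only if $\liminf_{k}\ln\ln m_k/\ln k\ge1$.
\end{corollary}

The code behind Theorem~\ref{th:up} uses symbols whose length is quasi-polynomial in $m$. It is \emph{binary linear}: given the seed and the erasures, each $X_t$ is an $\F_2$-affine function of the updates. Codes of this kind need long symbols to beat FR when $m$ is large.

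\begin{theorem}\label{th:lin}
As $k\to\infty$, every binary linear scheme with $b$-bit symbols and $m\ge b^2k^{30}$ monitors has penalty at least $(\frac12-o(1))\sqrt{\ln k}$.
\end{theorem}

Work after \cite{YNSZ} has studied block codes without feedback \cite{NTN}, rules for abandoning an update sent to one monitor \cite{FY1,JZW}, and multicast that waits for only some of the monitors \cite{ZSY}. The closest scheme to ours is that of Feng and Yang \cite{FY2}. With two monitors, they help the weaker one at no cost to the stronger by adding an old update to a new symbol that the weaker one already has. We need such a transmission to help exponentially many monitors at once.

Section~\ref{sec:up} describes a catch-up strategy that does this and proves Theorem~\ref{th:up}. Section~\ref{sec:low} proves Theorems~\ref{th:low} and~\ref{th:lin}. Section~\ref{sec:eval} compares the strategies and proves Corollary~\ref{cor}, and Section~\ref{sec:disc} discusses the results. We often use McDiarmid's inequality \cite{McD}: if a function of $n$ independent variables changes by at most $1$ when one variable changes, then it exceeds its mean by $t$ with probability at most $e^{-2t^2/n}$.

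\section{AoI Under the Catch-Up Strategy}\label{sec:up}
Under FR a missed update costs order $k$ in age, so the packet must be long enough that only about a fraction $k^{-1/2}$ of the monitors miss it. We will instead repair misses while the next update is being sent. A repair takes order $\sqrt{k\ln m}$ slots and takes nothing from the other monitors, so a fraction $(\ln m)^{-1/2}$ of misses becomes affordable.

\subsection{Redundancy}
Theorem~\ref{th:up} holds for bounded $k$, because the FR age is finite and independent of $m$. Assume from now on that $k$ is large. We send one update in each \emph{period} of
\begin{equation}
n=\lceil\mu+a\sigma\rceil
\end{equation}
slots, where $1\le a\le2\sqrt{\ln k}$. Let $Y$ be the number of symbols a monitor receives in a period, and put $\vartheta=a/\sqrt{k\delta}$. Expanding the binomial moment generating function gives
\begin{align}
\ln\E e^{\vartheta(k-Y)}&\le-a^2+\tfrac12np\delta\vartheta^2+O(n\vartheta^3)\nonumber\\
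&\le-a^2/2+1.\label{mgf}
\end{align}
By \cite[Sec.~III]{YNSZ}, the FR age is at most $n/(1-\epsilon_n)-n/2+\mu$, where $\epsilon_n=\Prob[Y<k]$. For $a=\sqrt{\ln k}$, \eqref{mgf} gives $\epsilon_n=O(k^{-1/2})$. Hence
\begin{equation}\label{FR}
\Pi(k,m)\le\Pi_{\rm FR}(k)\le\tfrac12\sqrt{\ln k}+O(1).
\end{equation}

Set $g=\lceil K_0\ln m\rceil$ for a large constant $K_0$. It remains to achieve penalty $\frac12\sqrt{\ln g}+O(1)$. This follows from \eqref{FR} if $g>k/\ln^6k$, so we assume
\begin{equation}\label{gsmall}
g\le k/\ln^6k.
\end{equation}

\subsection{Catch-Up Rounds}
The strategy rests on a matrix that has small rank on prescribed erasure patterns and larger rank on patterns far from them. The Appendix proves the following.

\begin{lemma}\label{lem:matrix}
There is a constant $c_0>0$ with the following property. For every large $g$ there are an integer $N$ and a function $\phi$ from subsets of $\{1,\ldots,g\}$ to $[0,g]$, which changes by at most $1$ when one element is added or removed. For every family $\Zc$ of such subsets there is a matrix $M_\Zc$ of zeros and distinct indeterminates, with $g$ groups of $N$ columns. If $Nr(x)$ denotes the rank of the column groups indexed by $x$, then:
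\begin{enumerate}
\item[(i)] $r(x)\ge\phi(x)$ for all $x$, with equality for $x\in\Zc$;
\item[(ii)] $r(x)\ge\phi(x)+c_0\sqrt g$ whenever $\bigl||x|-\delta g\bigr|\le\sqrt g$ and $|x\setminus z|\ge p\delta g/2$ for all $z\in\Zc$.
\end{enumerate}
\end{lemma}

Each slot will carry a \emph{packet} of $N$ field elements, and an update will consist of $k+1$ packets. We count equations in units of $N$. A \emph{generic combination} of a vector is its product with an $N$-row matrix of new indeterminates. For now, ranks are taken over the field of rational functions over $\F_2$, and monitors know the coefficients of the packets they receive. Section~\ref{sec:frames} removes both conventions.

Let $\bar\phi$ be the mean of $\phi(x)$ when each position lies in $x$ independently with probability $\delta$. Define
\begin{equation}
B=\Bigl\lceil\sqrt{k/g}\Bigr\rceil,\quad d=\frac{c_0B\sqrt g}{10},\quad \ell_2=\Bigl\lceil\frac{B\bar\phi+2d}{p}\Bigr\rceil.
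\end{equation}
Note that $d=\Theta(\sqrt k)$. A \emph{round} involves the current update $W$, the previous update $W'$, and a set of monitors called \emph{laggards}. It has two steps.
\begin{enumerate}
\item Send $Bg$ previously unsent packets of $W$, uncoded, as blocks $w_1,\ldots,w_B$ of $g$ packets each.
\item Let $\Zc_i$ be the family of the laggards' erasure sets in block $i$. Form $\xi=(M_{\Zc_1}w_1,\ldots,M_{\Zc_B}w_B)$. In each of $\ell_2$ slots, send a generic combination of $\xi$ plus a generic combination of $W'$.
\end{enumerate}
A round lasts $\ell=Bg+\ell_2=O(\sqrt{kg})$ slots.

Consider a monitor that has erasure sets $x_1,\ldots,x_B$ in step~1 and receives $y$ packets in step~2. Let $r_i$ be the rank function of $M_{\Zc_i}$. After the monitor subtracts the uncoded packets it has, the missing ones enter its step~2 equations with rank $\min(y,\sum_ir_i(x_i))$. Define its \emph{surplus} as
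\begin{equation}
e=\Bigl(y-\sum_ir_i(x_i)\Bigr)^+.
\end{equation}
The surplus has two roles.
\begin{itemize}
\item Eliminating $W$ leaves $e$ equations on $W'$. They are generic, because the elimination does not depend on the coefficients of $W'$. So they reduce the number of missing equations on $W'$ by $e$, or to zero.
\item Once $W'$ is known, the number of independent equations on $W$ from this round is the number of packets received in the round, minus $e$.
\end{itemize}

Call block $i$ \emph{good} for the monitor if $x_i$ satisfies the hypothesis of Lemma~\ref{lem:matrix}(ii) against the erasure sets of all the other monitors. The condition on $|x_i|$ fails with probability at most $1/4$ by Chebyshev's inequality. Each $|x_i\setminus z|$ is binomial $(g,p\delta)$, so the other condition fails with probability at most $me^{-p^2\delta^2g/2}$, which is at most $1/4$ for large $K_0$. Thus blocks are good independently, each with probability at least $1/2$.

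Call the round \emph{typical} for the monitor if at least $0.3B$ blocks are good and
\begin{equation}\label{typ}
d\le y-\sum_i\phi(x_i)\le3d.
\end{equation}
This event does not depend on who the laggards are. The middle term of \eqref{typ} has mean in $[2d,2d+1]$, and each of the $\ell$ slots affects it by at most $1$. We have $d^2/\ell=\Omega(B)$, and $B\ge\ln^3k$ by \eqref{gsmall}. So a round is atypical with probability $e^{-\Omega(B)}=k^{-\omega(1)}$. In a typical round, Lemma~\ref{lem:matrix} and $0.3Bc_0\sqrt g=3d$ give
\begin{equation}\label{surplus}
e\in[d,3d]\ \text{for a laggard},\qquad e=0\ \text{otherwise}.
\end{equation}

\subsection{Periods and Frames}\label{sec:frames}
We group periods into \emph{frames} of $k$ periods, and each frame starts afresh. A period carries the update generated at its start. In the first period of a frame, the source sends only generic combinations of that update. Every later period begins with $R=\lceil\ln^2k\rceil$ rounds, and its remaining slots carry generic combinations of the current update. By \eqref{gsmall}, $R\ell\le k/2$.

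The source keeps a counter for each monitor. The laggards of a round are the monitors whose counters are positive at its start. After the round, each counter is reduced by the monitor's surplus, stopping at zero. At the end of period $i$ the counter is reset to
\begin{equation}\label{counter}
Q_i=(k+1-Y_i+e_i)^+,
\end{equation}
where $Y_i$ is the number of packets the monitor received in the period and $e_i$ is its total surplus in the period. All these quantities depend only on the erasures.

We now turn this into a code over a finite alphabet. A frame has finitely many erasure histories. For each history, the ability of a monitor to decode an update by a given time is determined by two ranks. It is therefore enough to keep finitely many nonzero minors nonzero. For large $s$, this is achieved by a fixed substitution of elements of $\F_{2^{ks}}$ for the indeterminates.

Let a channel symbol have $(k+1)Ns$ bits. It carries one packet of $kNs$ bits and a header of $Ns$ bits. An update of $k$ symbols is then exactly $k+1$ packets. For large $s$ the header can list all earlier erasures in the frame, which tells the receiver the coefficients of the packet. There are at most $2^{mkn}$ histories and $N=g^{O(g)}$, so $s=O(mk^2)$ suffices. Symbols then have $k^3g^{O(g)}$ bits.

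\subsection{Average Age}
Fix a monitor and a frame. Define $\bar Q_0=0$ and
\begin{equation}
\bar Q_i=(\bar Q_{i-1}+k+1+3d-Y_i)^+.
\end{equation}
By \eqref{mgf}, there is a constant $K_1\ge1$, independent of $a$, such that
\[
\zeta\equiv\E e^{\vartheta(k+1+3d-Y)}\le e^{-a^2/2+K_1a}.
\]
We choose
\begin{equation}\label{a}
a=\sqrt{\ln g}+2K_1,
\end{equation}
so that $\zeta\le g^{-1/2}\le1/2$. The variable $\bar Q_i$ is the largest of the partial sums of the iid increments $k+1+3d-Y_{i'}$, taken backward from $i$ and including the empty sum. A union of Chernoff bounds gives, for $x\ge0$,
\begin{equation}\label{tail}
\Prob[\bar Q_i>x]\le\sum_{h\ge1}\zeta^he^{-\vartheta x}\le2g^{-1/2}e^{-\vartheta x}.
\end{equation}
Since $\vartheta d=\Omega(1)$, it follows that
\begin{equation}\label{rounds}
\E\lceil\bar Q_i/d\rceil=O(g^{-1/2}).
\end{equation}

Say that the frame \emph{succeeds} for the monitor if all its rounds are typical and $\bar Q_i\le Rd$ for all $i$. By \eqref{tail}, it fails with probability $k^{-\omega(1)}$.

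In a successful frame, we claim that the monitor lacks at most $Q_i$ equations on update $i$ at the end of period $i$, and that $Q_i\le\bar Q_i$. This is clear for $i=1$. Suppose it holds for some $i<k$. By \eqref{surplus}, the counter reaches zero, and update $i$ is decoded, within $\lceil Q_i/d\rceil\le R$ rounds of period $i+1$. Later rounds have no surplus, so $e_{i+1}\le Q_i+3d$. The monitor can now remove update $i$ from everything it has received in the period. Different rounds involve disjoint packets of update $i+1$, and each later reception adds one equation until that update is decoded. With \eqref{counter}, this proves the claim for $i+1$.

Let $D_i$ be the time from the start of period $i$ until the monitor holds update $i$ or a later one. Let $\tau_i$ be the time from the same start until it has received $k+1+3d+\bar Q_{i-1}$ packets. Consider a successful frame and $i<k$. If $\tau_i\le n$, then $D_i\le\tau_i$. Otherwise $D_i\le n+\ell\lceil\bar Q_i/d\rceil$. In both cases
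\begin{equation}\label{delay}
D_i\le\tau_i+\ell\lceil\bar Q_i/d\rceil.
\end{equation}
By \eqref{rounds}, the right side has mean $\mu+O(\sqrt k)$.

If the frame fails, the monitor still decodes the first update of each later frame with probability at least $1-\zeta\ge1/2$, independently. The conditional mean of $D_i$ is then $O(kn)$, so failures add $o(1)$ to $\E D_i$. Thus $\E D_i\le\mu+O(\sqrt k)$ for $i<k$. Also, $D_k$ is at most $n$ plus the first delay of the next frame, so $\E D_k=O(k)$.

The age at time $t$ is at most $t\bmod n$, plus $n$ for each period that has started but whose delay has not yet elapsed. Averaging over time gives
\begin{equation}
\Delta\le\frac n2+\frac1k\sum_{i=1}^k\E D_i\le\frac{3\mu}2+\frac{a\sigma}2+O(\sqrt k).
\end{equation}
With \eqref{a}, this proves Theorem~\ref{th:up}.

\section{AoI Bounds for Arbitrary Codes}\label{sec:low}
We prove Theorems~\ref{th:low} and~\ref{th:lin} together, taking $\beta=1$ for the latter. Fix $0<\theta<2\beta-1$ and $(1+\theta)/2<\beta'<\beta$. Constants may now depend on these parameters, but not on $q$, $m$ or the scheme. Put
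\[
\lambda=\sigma\sqrt{\theta\ln k},\quad\Lambda=\sqrt k\ln k,\quad L=\lceil k^{\beta'}\rceil,\quad T=k^2,
\]
so that $\lambda\ll\Lambda\ll L\ll\mu$. We will show that the expected age, averaged over the monitors and over any $T$ consecutive slots, is at least
\begin{equation}\label{goal}
3\mu/2+\lambda/2-O(\sqrt k).
\end{equation}
Both theorems follow by letting $\theta$ approach $2\beta-1$. We shift time so that the interval is $(0,T]$.

\subsection{Regular Monitors}
Let $Y(s,t)$ be the number of symbols a given monitor receives in $(s,t]$. The catch-up strategy works because, in a short window, laggards collect less information about the new update than other monitors do. The next lemma says that this is impossible in windows of length $L$: nearly every monitor collects nearly the same amount $\rho_s$ in $(s,s+L]$. Its proof is in the Appendix.

\begin{lemma}\label{lem:reg}
Under the hypotheses of Theorem~\ref{th:low} or~\ref{th:lin}, there are random variables $\rho_0,\ldots,\rho_T$, common to all monitors, such that a uniformly chosen monitor satisfies the following with probability $1-O(k^{-10})$.
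\begin{enumerate}
\item[(R1)] $|Y(s,t)/p-(t-s)|\le\sqrt{t-s}\,\ln k$ for all $0\le s<t\le2T$.
\item[(R2)] $0\le\rho_s\le pL+\sqrt k$ for all $s$.
\item[(R3)] Whenever $0\le s<\tau\le T$, $\tau+L\le t\le2T$, and the monitor holds $\nu$ of $W_s,\ldots,W_{\tau-1}$ at time $t$,
\[
Y(s+L,t)\ge\nu k+\rho_\tau-\rho_s-\sqrt k.
\]
\end{enumerate}
\end{lemma}

Call a monitor \emph{regular} if it satisfies (R1)--(R3). For $\nu\ge1$, the conditions of (R3) then imply
\begin{equation}\label{time}
t-s-L\ge\nu\mu+(\rho_\tau-\rho_s)/p-O(\nu\Lambda).
\end{equation}
Indeed, this is immediate if $t-s-L>2\nu\mu$, and otherwise the error in (R1) is $O(\nu\Lambda)$. For each monitor define
\[
V_s=\max_{0\le i\le\mu}\bigl[Y(s+L,s+L+i)/p-i\bigr].
\]
Doob's maximal inequality gives $\E V_s=O(\sqrt k)$, and (R1) gives $V_s=O(\Lambda)$ for a regular monitor.

With probability $1-O(k^{-5})$, the population of monitors has the following three properties.
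\begin{enumerate}
\item[(P1)] At most a fraction $k^{-5}$ of the monitors are irregular.
\item[(P2)] For each $0\le s\le T$, the average of $V_s$ over the monitors is $O(\sqrt k)$.
\item[(P3)] For each $0\le s\le T$ and each integer $n$ with $|n-\mu|\le3L$, at least a fraction $\epsilon=k^{-\theta/2-o(1)}$ of the monitors have
\[
Y(s+L,s+L+n)<p(n-\lambda)-\sqrt k.
\]
\end{enumerate}
Property (P1) follows from Lemma~\ref{lem:reg} and Markov's inequality. The threshold in (P3) lies $(1+o(1))\sqrt{\theta\ln k}$ standard deviations below the mean. A binomial variable falls $z$ standard deviations below its mean with probability $e^{-(1+o(1))z^2/2}$ when $z\to\infty$ and $z=o(n^{1/6})$ \cite[Ch.~VII]{Feller}. So (P2) and (P3) hold in expectation. They hold for the population by McDiarmid's inequality over the $m\ge k^{30}$ independent monitors. We fix an outcome satisfying (P1)--(P3), and the rest of the argument is deterministic.

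\subsection{Prompt Updates}
For a regular monitor, let $s+D_s$ be the first time at which it holds $W_s$. Call $s\ge0$ \emph{delivered} if $s+D_s\le T$, $D_s\le2\mu$, and $W_s$ is the newest update held at time $s+D_s$. Call it \emph{prompt} if in addition $D_s\le\mu+L/4$.

Let $s$ be delivered. Then $D_s>L$, since otherwise (R3) fails with $\tau=s+1$ and $t=\tau+L$. Applying (R3) with $\tau=s+1$ and $t=s+D_s$, and using (R2), we get
\begin{equation}\label{Dlow}
D_s\ge\mu-V_s-O(\sqrt k).
\end{equation}
If $s$ is prompt, then \eqref{time} gives $\rho_s-\rho_\tau\ge3pL/4-O(\Lambda)$ for all $s<\tau\le s+D_s-L$. By (R2), for these $\tau$,
\begin{equation}\label{rho}
\rho_s>pL/2>\rho_\tau.
\end{equation}

Let $S$ be the set of timestamps that are prompt for at least one regular monitor. By \eqref{rho}, every $\tau\in S$ has $\rho_\tau>pL/2$. The $\rho$'s are common to all monitors. So whenever $s$ is prompt for a regular monitor,
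\begin{equation}\label{sync}
s+D_s<\tau+L\quad\text{for all }\tau\in S\text{ with }\tau>s.
\end{equation}
With \eqref{Dlow}, this shows that elements of $S$ are at least $\mu-2L$ apart. In particular, $|S|=O(T/\mu)$.

Define the corrected clock $c(s)=s-\rho_s/p$. It changes the length of any interval by at most $2L$. Call $s\in S$ \emph{tight} if it has a successor $s'$ in $S$ with $c(s')-c(s)<\mu+\lambda$. In that case $n=s'-s$ satisfies $|n-\mu|\le3L$. If a tight $s$ is prompt for a regular monitor, then \eqref{sync} and (R3) give
\begin{align*}
Y(s+L,s'+L)&\ge k+pn-p[c(s')-c(s)]-\sqrt k\\
&>p(n-\lambda)-\sqrt k.
\end{align*}
By (P1) and (P3), each tight timestamp therefore fails to be prompt for at least a fraction $\epsilon/2$ of the regular monitors.

\subsection{Average Age}
Fix a regular monitor $j$, and give each delivered $s$ the score $w_s=(2\mu-D_s)^2/\mu$. If $2\mu\le t\le T$ and $\Delta_j(t)<2\mu$, then $u_j(t)$ is delivered. The times at which $u_j(t)=s$ contribute at most $\mu w_s/2$ to the integral of $(2\mu-\Delta_j(t))^+$. Hence
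\begin{equation}\label{area}
\frac1T\int_0^T\Delta_j(t)\,dt\ge2\mu-\frac{\mu}{2T}\sum_sw_s-O(1).
\end{equation}
By \eqref{Dlow}, every score is at most $\mu+O(V_s+\sqrt k)$. A delivered timestamp that is not prompt has score at most $\mu-L/2+o(L)$.

Cut $[0,T)$ at the prompt timestamps of monitor $j$. For a resulting segment $[s,\tau)$, let $G=c(\tau)-c(s)$. Let $w$ be its total score and $\nu$ its number of delivered timestamps. Let $\kappa$ be the number of elements of $S$ in it that are not prompt for $j$. Put $\eta=\mu/(\mu+\lambda)$. We first treat segments whose two endpoints are prompt.

\emph{Case 1: $\nu=1$ and $\kappa=0$.} Here $\tau$ is the successor of $s$ in $S$. If $s$ is not tight, then $\eta G\ge\mu$. If $s$ is tight, then \eqref{sync} and \eqref{time} with $t=\tau+L$ give $G\ge\mu-O(\Lambda)$. Thus
\begin{equation}\label{case1}
w\le\eta G+O(V_s+\sqrt k)+O(\Lambda)\,\mathbf 1[s\text{ is tight}].
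\end{equation}

\emph{Case 2: $\nu\ge2$ or $\kappa\ge1$.} The spacing of $S$ gives $G\ge(\kappa+1)(\mu-4L)$. We claim that
\begin{equation}\label{case2a}
w\le\bigl(1-L/(9\mu)\bigr)G.
\end{equation}
If $\nu=1$, this holds because $w\le\mu+O(\Lambda)$ and $G\ge2\mu-8L$. If $\nu\ge2$, the monitor holds $\nu+1$ updates with timestamps in $[s,\tau+1)$ at time $\tau+D_\tau\le\tau+\mu+L/4$. Then \eqref{time} gives
\[
\tau-s+\rho_s/p\ge\nu\mu+3L/4-O(\nu\Lambda).
\]
Subtracting $\rho_\tau/p$ and using (R2),
\[
G\ge\nu\mu-L/4-O(\nu\Lambda)\ge\nu\bigl(\mu-L/8-o(L)\bigr).
\]
Only one of the $\nu$ timestamps is prompt, so $w\le\nu(\mu-L/4+o(L))$. This proves \eqref{case2a}. Since $\lambda=o(L)$, we conclude that
\begin{equation}\label{case2}
w\le\eta G-\kappa L/11.
\end{equation}

There are at most two other segments, at the ends of $[0,T)$. In each, at most one timestamp is prompt, so $w\le\nu(\mu-L/4)+O(\mu)$. Applying \eqref{time} at the time of the segment's last delivery, if there is one, gives $G\ge\nu(\mu-O(\Lambda))-O(\mu)$. The spacing of $S$ gives $G\ge\kappa(\mu-2L)-O(\mu)$. Hence \eqref{case2a} and \eqref{case2} hold for these segments with an extra $O(\mu)$ on the right.

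Now sum over segments and average over regular monitors. The values of $G$ sum to $T+O(L)$. If there are $h$ tight timestamps, the values of $\kappa$ sum to at least $\epsilon h/2$ on average. By \eqref{case1}, \eqref{case2} and (P2), the average total score is at most
\[
\eta T+O(T/\sqrt k)+h\bigl(O(\Lambda)-\epsilon L/22\bigr).
\]
The last term is nonpositive for large $k$, because $\epsilon L=k^{\beta'-\theta/2-o(1)}$ and $\beta'-\theta/2>1/2$. By \eqref{area}, the regular monitors have average age at least
\[
2\mu-\eta\mu/2-O(\sqrt k)=3\mu/2+\lambda/2-O(\sqrt k).
\]
Age is nonnegative, and the outcomes and monitors we discarded have total weight $O(k^{-5})$. This proves \eqref{goal}, and with it Theorems~\ref{th:low} and~\ref{th:lin}.

\section{Evaluation}\label{sec:eval}
We first prove Corollary~\ref{cor}. The upper bound in part~(a) is Theorem~\ref{th:up}. The lower bound is Theorem~\ref{th:low} with $\beta=1$ and $k=\lfloor\ln m\rfloor$.

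FR is available for every $m$, so Theorem~\ref{th:low} and \eqref{FR} give
\begin{equation}
\Pi_{\rm FR}(k)=\bigl(\tfrac12+o(1)\bigr)\sqrt{\ln k}.
\end{equation}
If the lower limit in part~(b) is at least $1$, then Theorem~\ref{th:low} applies with every $\beta<1$, and the ratio tends to $1$. Otherwise $\ln m_k\le k^\beta$ along a subsequence, for some $\beta<1$. On that subsequence Theorem~\ref{th:up} bounds the ratio by $\sqrt\beta+o(1)$. This proves part~(b).

For comparison, the IIR age is $\mu+\E[U^2]/(2\E U)$, where $U$ is the largest of $m$ independent negative binomial $(k,p)$ variables \cite[Sec.~II]{YNSZ}. When $m=k^\alpha$, the normal tail estimate turns this into a penalty of $(\frac12+o(1))\sqrt{2\alpha\ln k}$. So FR overtakes IIR at $m=k^{1/2+o(1)}$. Table~\ref{tab} collects the results. For every polynomial $m=k^\alpha$, the catch-up strategy improves on both penalties by an unbounded factor.

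\begin{table}[t]
\caption{Values of $v$ for which the penalty is $(\frac12+o(1))\sqrt v$ as $k\to\infty$}\label{tab}
\centering\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lccc}
\hline
Monitors $m$ & Best of IIR, FR & Thm.~\ref{th:up} & Thm.~\ref{th:low}\\
\hline
$k^\alpha$, $\alpha>0$ & $\min(2\alpha,1)\ln k$ & $\ln\ln k$ & none\\
$e^{k^\beta}$, $0<\beta\le\frac12$ & $\ln k$ & $\beta\ln k$ & none\\
$e^{k^\beta}$, $\frac12<\beta<1$ & $\ln k$ & $\beta\ln k$ & $(2\beta-1)\ln k$\\
$e^{k^\beta}$, $\beta\ge1$ & $\ln k$ & $\ln k$ & $\ln k$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}
The crossover between IIR and FR observed in \cite{YNSZ} is far from the point where feedback stops helping. With long enough symbols, feedback reduces the leading term of the penalty until $\ln m$ reaches $k^{1-o(1)}$, and from there on no causal code does better than FR in that term. These are statements about fundamental limits. Our strategy needs per-symbol feedback from every monitor, its constants are large, and we claim no gain at practical values of $k$ and $m$.

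We have not determined the leading term of $\Pi(k,m)$ when $\ln m=k^\beta$ with $\beta<1$. For $\beta>1/2$ our bounds agree in order, and for $\beta\le1/2$ we give only an upper bound. The upper bound is governed by the gain $\sqrt g$ in Lemma~\ref{lem:matrix}, and we do not know whether a larger gain is possible.

Several of our ingredients have antecedents. Feedback-driven mixing has been used to control decoding delay \cite{SSM} and the age of two update streams \cite{CS}. Following uncoded packets with combinations tailored to a group of receivers is the pattern of group key agreement over erasure channels \cite{SFD}. The scale $k\approx\ln m$ also appears in \cite{SES}, where it marks the collapse of throughput when every receiver must decode every block.

Balcan and Harvey \cite{BH} constructed matroids with low rank on many prescribed sets. A code needs a linear representation, which Lemma~\ref{lem:matrix} obtains by splitting symbols into many pieces. This use of long symbols was suggested by amortized secret sharing \cite{AA}, and the construction was motivated by Gaussian comparison \cite{Slepian}. The squared tent distribution in its proof is the device Raz used for parallel repetition \cite{Raz}. The concentration step in Lemma~\ref{lem:reg} is a blowing-up argument in the manner of \cite{AGK}.

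\begin{thebibliography}{19}
\bibitem{KYG} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{YNSZ} R.~D. Yates, E.~Najm, E.~Soljanin, and J.~Zhong, ``Timely updates over an erasure channel,'' in \emph{Proc. IEEE ISIT}, 2017, arXiv:1704.04155.
\bibitem{NTN} E.~Najm, E.~Telatar, and R.~Nasser, ``Optimal age over erasure channels,'' arXiv:1901.01573.
\bibitem{FY1} S.~Feng and J.~Yang, ``Age-optimal transmission of rateless codes in an erasure channel,'' arXiv:1904.13048.
\bibitem{JZW} A.~Javani, M.~Zorgui, and Z.~Wang, ``On the age of information in erasure channels with feedback,'' arXiv:1911.05840.
\bibitem{ZSY} J.~Zhong, E.~Soljanin, and R.~D. Yates, ``Status updates through multicast networks,'' arXiv:1709.02427.
\bibitem{FY2} S.~Feng and J.~Yang, ``Adaptive coding for information freshness in a two-user broadcast erasure channel,'' arXiv:1905.00521.
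\bibitem{McD} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, 1989.
\bibitem{Feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~I, 3rd ed. Wiley, 1968.
\bibitem{SSM} J.~K. Sundararajan, D.~Shah, and M.~M\'edard, ``Feedback-based online network coding,'' arXiv:0904.1730.
\bibitem{CS} X.~Chen and S.~Saeedi Bidokhti, ``Benefits of coding on age of information in broadcast networks,'' arXiv:1904.10077.
\bibitem{SFD} M.~Jafari Siavoshani, C.~Fragouli, S.~Diggavi, U.~Pulleti, and K.~Argyraki, ``Group secret key generation over broadcast erasure channels,'' in \emph{Proc. Asilomar Conf.}, 2010.
\bibitem{SES} B.~T. Swapna, A.~Eryilmaz, and N.~B. Shroff, ``Throughput-delay analysis of random linear network coding for wireless broadcasting,'' arXiv:1101.3724.
\bibitem{BH} M.-F. Balcan and N.~J.~A. Harvey, ``Learning submodular functions,'' in \emph{Proc. ACM STOC}, 2011.
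\bibitem{AA} B.~Applebaum and B.~Arkis, ``On the power of amortization in secret sharing: $d$-uniform secret sharing and CDS with constant information rate,'' in \emph{Proc. TCC}, 2018.
\bibitem{Slepian} D.~Slepian, ``The one-sided barrier problem for Gaussian noise,'' \emph{Bell Syst. Tech. J.}, vol.~41, 1962.
\bibitem{Raz} R.~Raz, ``A counterexample to strong parallel repetition,'' \emph{SIAM J. Comput.}, vol.~40, 2011.
\bibitem{AGK} R.~Ahlswede, P.~G\'acs, and J.~K\"orner, ``Bounds on conditional probabilities with applications in multi-user communication,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~34, 1976.
\bibitem{Edmonds} J.~Edmonds, ``Systems of distinct representatives and linear algebra,'' \emph{J. Res. Nat. Bur. Standards}, vol.~71B, 1967.
\end{thebibliography}

\appendix
\begin{IEEEproof} (Lemma~\ref{lem:matrix})
The rank of a matrix of zeros and distinct indeterminates is the size of a largest matching of rows to columns through nonzero entries \cite{Edmonds}. We therefore construct a bipartite graph.

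Let $H=\lceil\sqrt{3g}\rceil\le2\sqrt g$. For integers $i$ put $\psi(i)=(H-|i-H|)^+$, and let
\[
Z=\sum_i\psi(i)^2=H(2H^2+1)/3.
\]
Define a distribution on integer vectors $\gamma=(\gamma_1,\ldots,\gamma_g)$ by $P(\gamma)=Z^{-g}\prod_t\psi(\gamma_t)^2$. Its coordinates are independent and positive, with mean $H$ and variance at most $H^2$.

Let $1_x$ be the indicator vector of a set $x$. Since $\sum_i[\psi(i)-\psi(i-1)]^2=2H$, we have $\sum_i\psi(i)\psi(i-1)=Z-H$. Hence
\[
\sum_\gamma\sqrt{P(\gamma)P(\gamma-1_x)}=\Bigl(1-\frac HZ\Bigr)^{|x|}\ge1-\frac{3g}{2H^2}\ge\frac12.
\]
Write each product under the square root as a minimum times a maximum. The maxima sum to at most $2$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{overlap}
\sum_\gamma\min\{P(\gamma),P(\gamma-1_x)\}\ge1/8.
\end{equation}

Let $C$ be the set of integers $c$ with $|c-\delta Hg|\le12g$. For large $g$ these are positive, and $|C|\le25g$. For each $\gamma$ and each $c\in C$, create $Z^gP(\gamma)$ \emph{bins} of type $(\gamma,c)$. Such a bin owns $c$ rows, and it owns $\gamma_t$ columns in group $t$. Every group then has $N=HZ^g|C|$ columns.

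The \emph{load} of this bin $v$ under $x$ is $\gamma(x)=\sum_{t\in x}\gamma_t$, and its \emph{excess} is $f_v(x)=\gamma(x)-c$. Define
\[
\phi(x)=\frac1N\sum_{\text{bins}}\min\{\gamma(x),c\}.
\]
This function does not depend on $\Zc$. It lies in $[0,g]$ and changes by at most $1$ with each element of $x$.

Write $v\to v'$ if every $z\in\Zc$ with $f_v(z)>0$ also has $f_{v'}(z)>0$. In particular $v\to v$. The entry of $M_\Zc$ in a column of $v$ and a row of $v'$ is an indeterminate if $v\to v'$, and zero otherwise.

Matching rows to columns within each bin shows that $r(x)\ge\phi(x)$. If $z\in\Zc$, the columns of bins with positive excess under $z$ are supported on the rows of such bins. Those bins contribute at most the sum of their values $c$ to the rank, and the other bins contribute at most the sum of their loads. Thus $r(z)\le\phi(z)$, which proves (i).

Now let $x$ satisfy the hypothesis of (ii), and put $h=\lfloor p\delta g/6\rfloor$. For a bin $v$ of type $(\gamma,c)$, consider a partner $v'$ of type
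\[
(\gamma-1_x,\;c-|x|+3h).
\]
For every set $z$,
\[
f_{v'}(z)=f_v(z)+|x\setminus z|-3h.
\]
So $f_{v'}(z)\ge f_v(z)$ for $z\in\Zc$, which gives $v\to v'$, while $f_{v'}(x)=f_v(x)-3h$. Suppose that $h<f_v(x)\le2h$. After the matching within bins, $v$ has at least $h$ unmatched columns in the groups $x$, and $v'$ has at least $h$ unmatched rows. The pair therefore enlarges the matching by $h$.

It remains to count disjoint pairs. Under $P$, the load $\gamma(x)$ has mean within $2g$ of $\delta Hg$ and variance at most $4g^2$. By Chebyshev's inequality, $|\gamma(x)-\delta Hg|\le10g$ except on a set of probability at most $1/16$. For each $\gamma$ satisfying this bound, there are $h$ values of $c$ with $h<\gamma(x)-c\le2h$. These values and those of their partners all lie in $C$.

The partner map is injective on types, and partners have negative excess under $x$, so no type is used twice. Each type supplies $Z^g\min\{P(\gamma),P(\gamma-1_x)\}$ pairs. By \eqref{overlap}, there are at least $hZ^g/16$ disjoint pairs. Thus
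\[
r(x)-\phi(x)\ge\frac{h^2}{16H|C|}\ge\frac{h^2}{800g^{3/2}}\ge c_0\sqrt g
\]
for large $g$, with $c_0=(p\delta)^2/40000$.
\end{IEEEproof}

\begin{IEEEproof} (Lemma~\ref{lem:reg})
Let $\Gc$ consist of the seed and all erasures at all monitors. Given $\Gc$, the updates are still independent and uniform, and each $X_t$ is a fixed function of $W_{<t}$. For a set $A$ of slots, define
\[
\imath_s(A)=-\log_q\Prob[X_A=x_A\mid W_{<s},\Gc],
\]
evaluated at the symbols $x_A$ actually sent. This is nonnegative and increasing in $A$. Let $F(s,t)$ be the set of slots in $(s,t]$ received by the uniformly chosen monitor.

We use one counting fact. If a random variable takes at most $M$ values, the chance that its realized value has probability below $q^{-y}/M$ is at most $q^{-y}\le2^{-y}$. Applied to $X_{A'\setminus A}$ given $X_A$, it shows that for fixed $A$ and $A'$,
\begin{equation}\label{lip}
\imath_s(A')\le\imath_s(A)+|A'\setminus A|+y
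\end{equation}
except with probability $2^{-y}$.

We first find $\rho_s\ge0$, depending only on $\Gc$ and the updates, such that for each $s$
\begin{equation}\label{conc}
|\imath_s(F(s,s+L))-\rho_s|=O(\sqrt L\ln^2k)=o(\sqrt k)
\end{equation}
except with probability $O(k^{-13})$. Let $A$ be an independent random subset of $(s,s+L]$ that contains each slot independently with probability $p$.

\emph{Under the hypothesis of Theorem~\ref{th:low}.} Let $\rho_s$ be a median of $\imath_s(A)$ given $\Gc$ and the updates. Apply McDiarmid's inequality to the Hamming distance from $A$ to a family of probability at least $1/2$. Except with probability $k^{-\omega(1)}$, the set $A$ is within distance $h=\lceil\sqrt L\ln k\rceil$ of a set with $\imath_s\le\rho_s$, and also of a set with $\imath_s\ge\rho_s$.

At most $(L+1)^h$ sets lie within distance $h$ of a given $A$. Apply \eqref{lip} to all of them, in both directions, with $y=h\log_2(L+1)+\ln^2k$. This proves \eqref{conc} with $A$ in place of $F(s,s+L)$, except with probability $k^{-\omega(1)}$.

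Since $L=o(\ln m)$, each subset of the window is the reception pattern of at least $\sqrt m$ monitors in expectation. By the Chernoff bound, except with probability $2^Le^{-\sqrt m/3}$, no pattern occurs more than twice as often as expected. In that event, the law of $F(s,s+L)$ given $\Gc$ and the updates is at most twice the law of $A$. This proves \eqref{conc}.

\emph{Under the hypothesis of Theorem~\ref{th:lin}.} Given $W_{<s}$ and $\Gc$, the symbols in the window are uniform on a coset of a subspace of $\F_2^{bL}$. Then $b\,\imath_s(A)$ is the dimension of the projection of this subspace onto the slots $A$. So $\imath_s$ is one of at most $2^{b^2L^2}$ functions, each of which changes by at most $1$ with each slot. Let $\rho_s$ be its mean over $A$.

For each of these functions, the patterns on which it differs from its mean by more than $\sqrt L\ln k$ have probability $k^{-\omega(1)}$. The chance that, for some function, more than a fraction $2k^{-13}$ of the monitors have such a pattern is at most
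\[
2^{b^2L^2}e^{-2mk^{-26}}\le e^{-k^4}.
\]
This again proves \eqref{conc}.

We now verify (R1)--(R3), taking $y=\ln^2k$. Property (R1) is McDiarmid's inequality. Property (R2) follows from \eqref{conc}, (R1), and \eqref{lip} with $A=\emptyset$.

For (R3), fix $s$, $\tau$ and $t$, and condition on $\Gc$, $W_{<s}$ and the choice of monitor. Write $F=F(s,t)$ and $U=(W_s,\ldots,W_{\tau-1})$. The monitor's observations up to time $t$, and hence the number $\nu$ of these updates that it holds, are functions of $X_F$. Given $X_F$, the vector $U$ takes at most $q^{k(\tau-s-\nu)}$ values. By Bayes' rule and the counting fact,
\[
\imath_s(F)-\imath_\tau(F)=\log_q\frac{\Prob[U\mid X_F]}{\Prob[U]}\ge\nu k-y
\]
except with probability $2^{-y}$. Monotonicity gives $\imath_\tau(F)\ge\imath_\tau(F(\tau,\tau+L))$. By \eqref{lip}, except with probability $2^{-y}$,
\[
\imath_s(F)\le\imath_s(F(s,s+L))+Y(s+L,t)+y.
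\]
These three inequalities and \eqref{conc} give (R3). A union bound over the $O(k^2)$ instances of \eqref{conc} and the $O(k^6)$ triples $(s,\tau,t)$ completes the proof.
\end{IEEEproof}

\end{document}
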